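# Online restricted assignment with general reassignment cost and few moves per job

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online load balancing with restricted assignment, where $n$ jobs arrive at $m$ machines, never depart, and may be reassigned at a job-dependent cost. Berndt, Eberle, and Megow (Oper. Res. Lett. 2022) gave a randomized $\mathcal O(\log\log mn)$-competitive algorithm with constant amortized reassignment cost. For all fixed $\delta,\varepsilon>0$, we give a deterministic $\mathcal O(1)$-competitive algorithm whose reassignments cost at most $\delta$ times as much as the initial assignments and that moves no job more than $\mathcal O(\log^{\varepsilon}m)$ times. It is competitive for all symmetric norms at once. For every $K$, we also determine up to a constant factor the best deterministic makespan ratio when each job may be moved $K$ times. For constant $K$ it is $\Theta((\log m)^{1/(K+1)})$. A weaker tradeoff holds for the makespan on unrelated machines if an upper bound on $n$ is known.

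*Keywords:* Online load balancing, Recourse, Migration, Cost-oblivious algorithms, Competitive analysis

## 1. Introduction

An online algorithm has to act before it has seen its whole input. For many problems, an adversary can exploit early decisions so effectively that no constant performance guarantee is possible. Semi-online models therefore allow some decisions to be revised, and they ask how much revision a good solution requires.

Revision is usually measured by its total cost. Such an amortized bound does not protect the individual object, which may be disturbed over and over while the average stays small. It also typically requires the algorithm to know the costs. A limit on how often each object is touched has neither drawback. In this paper we control both measures for load balancing.

In *load balancing on unrelated machines*, there are $m\ge2$ machines, and job $j$ has size $p_{i,j}\in(0,\infty]$ on machine $i$. The set $M_j$ of machines on which this size is finite is nonempty. The *load* of a machine is the total size of its jobs, and the largest load is the *makespan*. Our main subject is *restricted assignment*, where $p_{i,j}\in\{p_j,\infty\}$. Job $t$ is revealed in *round* $t$, and at the end of that round the jobs $1,\dots,t$ must be assigned. An algorithm is *$\alpha$-competitive* if its makespan after every round is at most $\alpha$ times the optimal makespan $C^\star_{\max}$ of the jobs seen so far. Competitiveness for other norms of the load vector is defined in the same way. Without reassignments, the best ratio for the makespan is $\Theta(\log m)$ [2,4]. Logarithms are binary unless a base is shown.

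A job is *moved* if it is on different machines at the end of two consecutive rounds. Job $j$ arrives with a cost $c_j\ge0$, which is charged for its first assignment and for each move. An algorithm has *reassignment factor* $\beta$ if, for every $t$, it pays at most $\beta C_t$ in the first $t$ rounds, where $C_t=\sum_{j\le t}c_j$. Thus $\beta=1$ is the price of never moving a job. The cases $c_j=1$ and $c_j=p_j$ are the *recourse* and the *migration* model. We show that restricted assignment admits a constant competitive ratio with any fixed reassignment factor $\beta>1$, and we determine how the best deterministic ratio depends on the number of moves allowed per job.

### 1.1. Related work

Westbrook [18] and Andrews, Goemans, and Zhang [1] treat general reassignment costs on identical and related machines. For restricted assignment, Gupta, Kumar, and Stein [15] obtain the ratio $\mathcal O(\log\log mn)$ with constant amortized recourse. Berndt, Eberle, and Megow [8] extend this to arbitrary costs.

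Krishnaswamy, Li, and Suriyanarayana [16] consider unrelated machines with unit costs. They give a deterministic $(2+\varepsilon)$-competitive algorithm with $\mathcal O_\varepsilon(\log n)$ amortized recourse and a randomized $\mathcal O(\log\log n/\log\log\log n)$-competitive algorithm with constant amortized recourse. Bhattacharya et al. [11] allow departures and compare the recourse with that of an offline algorithm. For restricted assignment with unit sizes and unit costs, Bernstein et al. [9] are 8-competitive for all $\ell_p$-norms simultaneously with constant amortized recourse. In a related model, Choudhury et al. [13] achieve the ratio $\mathcal O(\log^2(1/\varepsilon))$ by rejecting an $\varepsilon$-fraction of the jobs.

The closest earlier bound for individual jobs that we know is due to Awerbuch et al. [3], who obtain a logarithmic ratio with logarithmically many moves per job. Bender et al. [6] study unit jobs that form the edges of a forest, but their main results bound the moves per *round*. Algorithms that do not know the reassignment costs are called *cost-oblivious*, a notion studied for storage reallocation in [5]. In our setting, a deterministic cost-oblivious algorithm has reassignment factor $K+1$ for all cost vectors if and only if it moves each job at most $K$ times, because all the cost may lie on one job.

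### 1.2. The approach by Berndt, Eberle, and Megow [8]

Following [15], the algorithm in [8] separates the jobs at size $C^\star_{\max}/\log(mn)$. The small jobs are assigned fractionally along shortest augmenting paths and then rounded at random. The big jobs fall into $\mathcal O(\log\log mn)$ size classes, which are scheduled independently. The result [8, Theorem 3] is an expected makespan of $\mathcal O(\log\log mn)C^\star_{\max}$ with a constant expected reassignment factor.

The authors observe that a better ratio requires handling several size classes together. They ask whether a constant ratio is possible, whether ratio and reassignment factor can be traded against each other, and what can be done on unrelated machines.

### 1.3. Our framework and our contribution

For an integer $K\ge0$, let
$$\rho(m,K)=\min\Big\{B\in\mathbb Z_{\ge0}:\ \binom{B+K+1}{K+1}>\log m\Big\}.$$
Note that $\rho(m,K)\ge1$. The following values illustrate this function.

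| $K$ | $0$ | $1$ | constant | $\lceil\log\log m\rceil$ | $\lceil d(\log m)^{1/d}\rceil$, $d\in\mathbb Z_{\ge1}$ |
|---|---|---|---|---|---|
| $\rho(m,K)$ | $\lfloor\log m\rfloor$ | $\Theta(\sqrt{\log m})$ | $\Theta((\log m)^{1/(K+1)})$ | $\Theta(\log\log m)$ | at most $d$ |

All our algorithms are deterministic and run in polynomial time. For restricted assignment, we first give a cost-oblivious $\mathcal O(\rho(m,K))$-competitive algorithm that moves each job at most $K$ times (Theorem 1). Our main result (Theorem 2) uses the costs and one additional move per job. It has reassignment factor $1+\delta$ and ratio $\mathcal O(\rho(m,K)+\log(1/\delta))$. Both ratios hold for all symmetric norms simultaneously. In particular, the $\mathcal O(\log\log mn)$ in [8, Theorem 3] becomes a constant, without randomization and with a guarantee for every single job.

For the makespan, no deterministic algorithm with $K$ moves per job has a ratio below $\rho(m,K)$, and the term $\log(1/\delta)$ is necessary for $\delta\ge1/m$ (Theorem 3). On unrelated machines, given a bound $N\ge n$, we obtain the makespan ratio $\mathcal O(d^2+\log(1/\delta))$ with reassignment factor $1+\delta$ and $\mathcal O(d^2(\log N)^{2/d})$ moves per job (Theorem 4).

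Our algorithms simulate an auction in which jobs of all sizes compete together. The simulation may move a job very often, and the real schedule does not follow it. Instead, whenever the bid of a job rises, the job receives a *ticket* for some machine. The real schedule puts each job on one of its tickets and changes this choice rarely. This is possible because we force a job to raise its bid when a machine on one of its *old* tickets becomes expensive. As a result, only a few generations of tickets are in use on any machine.

Several ingredients have precedents. Ascending auctions for assignment are classical [10], and Bosek et al. [12] use ranks to spread the changes to an online matching. Comparing monotone labels with a fractional optimum is central to [15,16], and exponential prices appear in [2]. Our two rules for selecting tickets resemble the static-to-dynamic transformations of Bentley and Saxe [7], where a binomial tradeoff also arises. The slots in Section 2.6 follow [16,17], and our lower bounds build on the halving adversary of [4].

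## 2. Online load balancing

We first reduce the problem to inputs with a known bound on the fractional optimum. Then we describe the auction and derive the cost-oblivious algorithm from it. Adding a second auction gives the main result. We finish with the lower bounds and the extension to unrelated machines.

### 2.1. Light instances

A set of jobs is *$T$-light* if it has a fractional assignment with all loads at most $T$ that uses only pairs with $p_{i,j}\le T$. This can be tested by linear programming, and subsets of a $T$-light set are $T$-light. We write *light* for 1-light.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For a nonnegative vector $L$, let $\mathrm{Top}_k(L)$ be the sum of its $k$ largest entries. We use Fan's dominance theorem [14]: if $L,L'\ge0$ and $\mathrm{Top}_k(L)\le\mathrm{Top}_k(L')$ for all $k$, then $\|L\|\le\|L'\|$ for every symmetric norm.

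**Lemma 1.** *Let $\mathcal A$ be an online algorithm that keeps all loads at most $\alpha$ on light inputs. Then there is an online algorithm for arbitrary inputs in the same machine model, with the same reassignment factor and the same bound on the moves per job, that is*

1. *$4\alpha$-competitive for the makespan on unrelated machines, and*
2. *$16\alpha$-competitive for every symmetric norm under restricted assignment.*

*The reduction is deterministic, takes polynomial time, and does not read the costs.*

**Proof.** On arrival, each job is put permanently into a class $J_q$, $q\in\mathbb Z$, such that $J_q$ remains $2^q$-light. Each class is scheduled by its own copy of $\mathcal A$ with sizes divided by $2^q$, so it adds at most $\alpha2^q$ to any load. The bounds on moves and cost carry over.

**Ad 1.** Put job $t$ into $J_q$ for the smallest $q$ such that the first $t$ jobs are $2^q$-light. This $q$ never decreases, and $2^q<2C^\star_{\max}$. Summing over the classes gives the claim.

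**Ad 2.** Put job $j$ into $J_q$ for the smallest $q$ such that $p_j\le2^{q-1}$ and $J_q\cup\{j\}$ is $2^q$-light. For a set $S$ of machines, let $v_q(S)$ be the total size of the jobs $j\in J_q$ with $M_j\subseteq S$, and let $\varphi_q(S)=2^q|S|-v_q(S)$. By the max-flow min-cut theorem, $J_q$ is $2^q$-light exactly if $\varphi_q\ge0$. The function $\varphi_q$ is submodular and nonnegative, hence subadditive. It only decreases over time.

Fix a round. Let $L$ be our load vector and $L^\star$ that of any assignment of the same jobs. Let $I$ be a set of at most $k$ nonempty machines. For $i\in I$, let $q(i)$ be the highest class present on $i$, and let $j(i)$ be a job of this class on $i$. Then $L_i\le2\alpha2^{q(i)}$.

First consider the machines with $p_{j(i)}>2^{q(i)-2}$. Their jobs $j(i)$ are distinct and occupy at most $k$ machines in any assignment. So these machines contribute at most $4\,\mathrm{Top}_k(L^\star)$ to $\sum_{i\in I}2^{q(i)}$.

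Let $I_q$ consist of the remaining machines of $I$ with $q(i)=q$. For $i\in I_q$, job $j(i)$ was small enough for class $q-1$ but was refused. Hence there is a set $S_i\supseteq M_{j(i)}$ with $\varphi_{q-1}(S_i)<p_{j(i)}\le2^{q-2}$. The union $U_q$ of these sets contains $I_q$. By subadditivity, $\varphi_{q-1}(U_q)\le2^{q-2}|I_q|\le2^{q-2}|U_q|$, and therefore $v_{q-1}(U_q)\ge2^{q-2}|U_q|$. Thus, in any assignment, some $|I_q|$ machines of $U_q$ carry jobs of class $q-1$ of total size at least $2^{q-2}|I_q|$. Over all $q$ these are at most $k$ machines, and the classes are disjoint. So $\sum_q2^q|I_q|\le4\,\mathrm{Top}_k(L^\star)$.

Altogether $\mathrm{Top}_k(L)\le16\alpha\,\mathrm{Top}_k(L^\star)$ for all $k$, and Fan's theorem applies. □

### 2.2. An auction with tickets

We describe the auction for a light input on unrelated machines. Sizes above 1 are treated as infinite. Let $p_j=\min_ip_{i,j}$, and round each finite size down to the form $p_{i,j}=p_j4^{o_{i,j}}$ with an integer $o_{i,j}\ge0$. The input stays light, and true loads are at most four times the rounded ones. From now on, sizes and loads refer to the rounded input. Under restricted assignment nothing is rounded and all $o_{i,j}$ are zero. Averaging over the fractional assignment shows that
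$$\sum_j\min_{i\in M_j}p_{i,j}y_i\le\sum_iy_i\qquad\text{for all }y\ge0.\tag{1}$$

Each job $j$ comes with an integer *start value* $s_j$, which we choose later. The auction maintains an integer *level* $\ell_j$ for each job and a *rank* $r_i$ for each machine, initially $r_i=-\infty$. The *height* of $j$ on $i\in M_j$ is $h_{i,j}=\ell_j-o_{i,j}$, so that
$$p_{i,j}4^{h_{i,j}}=p_j4^{\ell_j}.$$
The auction also maintains a virtual assignment, in which we call the machine of a job its *host*. A *ticket* of job $j$ consists of a level $\lambda$ and a machine $i\in M_j$, and its *height* is $\lambda-o_{i,j}$. Tickets are never withdrawn. Each round has three steps.

1. **Bidding.** The new job starts without a host, at the level given by its start value. While some job $j$ has no host, perform one of the following operations.
   - If $r_i<h_{i,j}$ for some $i\in M_j$, make such an $i$ the host of $j$. Then, while the total size hosted by $i$ exceeds 8, evict a job of minimum height from $i$ and set $r_i$ to this height.
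   - Otherwise, increase $\ell_j$ by one.
2. **Issuing tickets.** The new job $j$ receives a ticket for its current level on its current host. We denote this level by $a_j$. An old job whose level rose from $\lambda$ to $\lambda'>\lambda$ in Step 1 receives tickets for the levels $\lambda+1,\dots,\lambda'-1$ on the host it had at the start of the round. We call these *intermediate* tickets. It also receives a ticket for level $\lambda'$ on its current host.
3. **Pushing.** While some job $j$ has a ticket of level $\lambda$ and height $h$ on a machine $i$ with
$$r_i-h\ge2(\ell_j-\lambda)+3,$$
increase $\ell_j$ by one and give $j$ a ticket for the new level on its current host.

At the end of a round, job $j$ has exactly one ticket for each level $a_j,\dots,\ell_j$. By induction, every job hosted by $i$ has height at least $r_i$, and ranks never decrease. Between operations, every machine hosts a total size of at most 8. A machine of finite rank hosts more than 7, because sizes are at most 1 and evictions happen only above 8.

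**Lemma 2.** *For every machine $i$, the following holds, with sizes measured on $i$.*

1. *For every $h$ and at any time, the jobs with a ticket of height $h$ on $i$ have total size at most 16.*
2. *At the end of a round, the jobs with a ticket of height greater than $r_i$ on $i$ have total size at most 8.*

**Proof.** Consider a round in which a job $j$ receives a ticket of height $h$ on $i$.

Suppose the ticket is intermediate. Then $j$ was hosted by $i$ at a height below $h$ at the start of the round, so the round started with $r_i<h$. In Step 1, the level of $j$ was raised beyond that of the ticket, which requires $r_i\ge h$.

Suppose the ticket is not intermediate. Then $j$ is hosted by $i$ at height $h$ when it receives the ticket, and it is not evicted as long as $r_i$ remains below $h$. Again the round started with $r_i<h$. Indeed, for a ticket from Step 2, machine $i$ accepted $j$ at height $h$ in this round. For a ticket from Step 3, it hosted $j$ at height $h-1$ just before.

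**Ad 1.** Consider the last round so far in which a ticket of height $h$ on $i$ was issued. It started with $r_i<h$, so all intermediate tickets of height $h$ on $i$ were issued in this round. Their holders were hosted by $i$ at its start, and so were all holders from earlier rounds. The remaining holders were hosted by $i$ after Step 1 of this round. Each of the two groups has total size at most 8.

**Ad 2.** Such tickets are not intermediate, and their holders are still hosted by $i$. □

The next lemma shows that pushing does not set off an uncontrolled chain of rising levels. We use the convention $4^{-\infty}=0$.

**Lemma 3.** *Let $\Phi_0=\sum_jp_j4^{s_j}$, summed over the jobs seen so far. Between any two operations,*
$$\sum_i4^{r_i}\le\Phi_0\qquad\text{and}\qquad\sum_jp_j4^{\ell_j}\le7\Phi_0.$$

**Proof.** Denote the two sums by $Y$ and $\Phi$. A machine of finite rank hosts a total size of more than 7 at heights at least $r_i$. Hence $\Phi\ge7Y$. For an upper bound on $\Phi$, we group the jobs by their most recent increase in level.

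Jobs whose level has never increased contribute at most $\Phi_0$.

If the last increase of $\ell_j$ was in Step 1, then $h_{i,j}\le r_i+1$ for all $i\in M_j$, since ranks do not decrease. So $p_j4^{\ell_j}\le4\min_{i\in M_j}p_{i,j}4^{r_i}$. By (1), these jobs contribute at most $4Y$.

Otherwise, the last increase was in Step 3, caused by a ticket of level $\lambda\le\ell_j-1$ and height $h$ on some machine $i$. Then $r_i-h\ge2(\ell_j-\lambda)+1\ge3$. Since $h_{i,j}=h+\ell_j-\lambda$, we get $2h_{i,j}\le r_i+h-1$, and thus $p_j4^{\ell_j}\le p_{i,j}2^{r_i+h-1}$. By Lemma 2, these jobs contribute at most
$$\sum_{i:\,r_i>-\infty}\ \sum_{h\le r_i-3}16\cdot2^{r_i+h-1}=2Y.$$

We conclude that $7Y\le\Phi\le\Phi_0+6Y$, which gives both claims. □

By Lemma 3, the level of job $j$ increases at most $\log_4\big(7\Phi_0/(p_j4^{s_j})\big)$ times. A job evicted from a machine cannot return to it at the same level. Hence every round terminates, and the running time is polynomial for all start values used below.

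For an integer $w\ge1$, call a ticket of job $j$ *$w$-recent* if its level is greater than $\ell_j-w$. At the end of a round no push is possible, so the height $h$ of a $w$-recent ticket on machine $i$ satisfies
$$h\ge r_i-2w.\tag{2}$$

**Corollary 1.** *Let $u,w\ge1$ be integers. Suppose that, at the end of a round, each job of some set is placed according to one of its $w$-recent tickets whose height is divisible by $u$. Then these jobs cause a load of at most $32(w/u+1)$ on each machine.*

**Proof.** By Lemma 2, the tickets of height above $r_i$ contribute at most 8. By (2), the others have one of at most $2w/u+1$ heights, and each height contributes at most 16. □

### 2.3. Unknown costs

In this section we ignore the costs and limit only the number of moves of each job.

**Theorem 1.** *For restricted assignment and every integer $K\ge0$, there is a deterministic, cost-oblivious, polynomial-time online algorithm that moves each job at most $K$ times and is $\mathcal O(\rho(m,K))$-competitive for all symmetric norms simultaneously.*

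Consider a light input with restricted assignment, so that heights and levels coincide. Let $P\ge1$ be a known bound on the total size of all jobs; $P=m$ is always valid. We run the auction with $s_j=0$. By Lemma 3, all ranks are at most $\log_4P$. An increase in Step 1 leads to a level of at most $r_i+1$ for some $i$. An increase in Step 3 leads to a level of at most $(r_i+h-1)/2<r_i$. Hence all levels lie in $\{0,\dots,\lfloor\log_4P\rfloor+1\}$.

Choose integers $b\ge2$ and $d\ge1$ with
$$b^d\ge\lfloor\log_4P\rfloor+2.\tag{3}$$
The *order* of a ticket is the largest $k\in\{0,\dots,d-1\}$ such that $b^k$ divides its level. At the end of each round, every job is placed according to one of its tickets of maximum order. The *lazy rule* takes the one of lowest level, and the *eager rule* takes the one of highest level. Neither rule needs to know the set of machines in advance.

**Lemma 4.** *On a light input with restricted assignment and total size at most $P$, and under condition (3),*

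1. *the lazy rule moves each job at most $d-1$ times and keeps all loads at most $32d(b+1)$, and*
2. *the eager rule moves each job at most $d(b-1)$ times and keeps all loads at most $64d$.*

**Proof.** Let $k$ be the maximum order of a ticket of $j$. It never decreases. If $k<d-1$, then the interval $[a_j,\ell_j]$ lies strictly between two consecutive multiples of $b^{k+1}$. If $k=d-1$, it lies in $[0,b^{k+1})$ by (3).

**Ad 1.** The selected ticket changes only when $k$ increases. It is $b^{k+1}$-recent, and its height is divisible by $b^k$. Apply Corollary 1 once for each of the $d$ values of $k$.

**Ad 2.** For each $k$, the job changes to a ticket of order $k$ at most $b-1$ times. Indeed, the levels of these tickets are distinct multiples of $b^k$ strictly between two consecutive multiples of $b^{k+1}$. If the selected ticket has level $\lambda$, then $\ell_j<\lambda+b^k$, since a ticket of level $\lambda+b^k$ would be preferred. Apply Corollary 1 with $u=w=b^k$ for each $k$. □

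**Proof of Theorem 1.** By Lemma 1, it suffices to keep the loads at $\mathcal O(\rho)$ on light inputs, where $\rho=\rho(m,K)$. Let $P=m$, $\kappa=K+1$, and $\Gamma=\binom{\rho+\kappa}{\kappa}$. As $\Gamma$ is an integer with $\Gamma>\log m\ge1$, we have
$$\lfloor\log_4m\rfloor+2\le\lfloor(\Gamma-1)/2\rfloor+2\le\Gamma.$$
So $b^d\ge\Gamma$ implies (3). The standard estimate for binomial coefficients gives
$$\Gamma\le\Big(\frac{3(\rho+\kappa)}{\kappa}\Big)^{\kappa}\qquad\text{and}\qquad\Gamma\le\Big(\frac{3(\rho+\kappa)}{\rho}\Big)^{\rho}.$$

*Case 1: $\kappa\le56\rho$.* Use the lazy rule with $d=\kappa$ and $b=\lceil3(\rho+\kappa)/\kappa\rceil$. Then $b^d\ge\Gamma$, each job is moved at most $K$ times, and the loads are at most $32(3\rho+5\kappa)=\mathcal O(\rho)$.

*Case 2: $\kappa>56\rho$.* Use the eager rule with $d=2\rho$ and $b=\lfloor\kappa/(4\rho)\rfloor\ge14$. Since $3(\rho+\kappa)/\rho<12b+15\le b^2$, we have $b^d\ge\Gamma$. The loads are at most $128\rho$, and each job is moved at most $\kappa/2-2\rho\le\lfloor K/2\rfloor$ times. □

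### 2.4. The final algorithm

We now take the costs into account and obtain our main result.

**Theorem 2.** *For restricted assignment with arbitrary costs, every integer $K\ge0$, and every $\delta\in(0,1]$, there is a deterministic polynomial-time online algorithm that*

1. *is $\mathcal O(\rho(m,K)+\log(1/\delta))$-competitive for all symmetric norms simultaneously,*
2. *has reassignment factor $1+\delta$, and*
3. *moves each job at most $K+1$ times.*

The idea is to run a second auction whose start values reflect the costs. Lemma 3 then says that the total cost of the jobs that climb $g$ levels decays exponentially in $g$. We leave a job in place during its first levels, and we hand it over to the cost-oblivious algorithm once it has climbed far. This step also works on unrelated machines.

**Lemma 5.** *Let $\mathcal A$ be an online algorithm for light inputs that keeps all loads at most $\alpha$ and moves each job at most $K'$ times. For an integer $H\ge0$ and $\delta\in(0,1]$, let*
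$$\mu=\max\{1,(K'+H+1)4^{-H}\}\qquad\text{and}\qquad D=\lceil\log_4(28\mu/\delta)\rceil.$$
*Then there is an online algorithm for the same inputs that keeps all loads at most $\alpha+32(D+1)$, moves each job at most $K'+H+1$ times, and has reassignment factor $1+\delta$.*

**Proof.** We simulate $\mathcal A$ on all jobs. Jobs of cost zero always follow $\mathcal A$. On the other jobs we also run an auction with $s_j=\lceil\log_4(c_j/p_j)\rceil$, so that $c_j\le p_j4^{s_j}<4c_j$. Let $g_j=\ell_j-a_j$, and note that $g_j\le\ell_j-s_j$. After round $t$, Lemma 3 gives
$$\sum_{j:\,c_j>0}c_j4^{g_j}\le\sum_{j:\,c_j>0}p_j4^{\ell_j}\le28C_t.\tag{4}$$
Job $j$ is placed

- according to its first ticket if $g_j<D$,
- according to its latest ticket if $D\le g_j<D+H$, and
- as in $\mathcal A$ if $g_j\ge D+H$.

The tickets used in the first two cases are $D$-recent, so Corollary 1 with $u=1$ gives the bound on the loads.

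In the first case, $j$ has not been moved. In the second, it has been moved at most $g_j-D+1\le\min\{H,4^{g_j-D}\}$ times. In the third, it has been moved at most $K'+H+1\le\mu4^{g_j-D}$ times. By (4), all moves together cost at most $28\mu4^{-D}C_t\le\delta C_t$. The first assignments cost $C_t$. □

**Proof of Theorem 2.** Apply Lemma 5 to the algorithm for light inputs from the proof of Theorem 1. In Case 1, take $K'=K$ and $H=0$, so that $\mu=K+1\le56\rho$. In Case 2, take $K'=\lfloor K/2\rfloor$ and $H=\lceil K/2\rceil$, so that $\mu=1$. In both cases each job is moved at most $K+1$ times, and the loads are $\mathcal O(\rho+\log(1/\delta))$. Lemma 1 completes the proof. □

For $K=\lceil d(\log m)^{1/d}\rceil$ we have $\binom{d+K+1}{d}>(K/d)^d\ge\log m$, and hence $\rho(m,K)\le d$. This gives the following special case.

**Corollary 2.** *For restricted assignment with arbitrary costs, every integer $d\ge1$, and every $\delta\in(0,1]$, there is a deterministic algorithm that is $\mathcal O(d+\log(1/\delta))$-competitive for all symmetric norms, has reassignment factor $1+\delta$, and moves each job $\mathcal O(d(\log m)^{1/d})$ times.*

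### 2.5. Lower bounds

Our lower bounds use jobs of unit size and unit cost with two eligible machines each. We view machines as vertices and jobs as edges. The edges will always form a forest, so $C^\star_{\max}=1$: root each tree and assign every edge to its lower endpoint. Randomized algorithms are measured by their expected makespan against an oblivious adversary.

**Theorem 3.** *Let $K\ge0$ be an integer and $\delta\in(0,1]$. On these instances, the competitive ratio for the makespan is at least*

1. *$\rho(m,K)$ for every deterministic algorithm that moves each job at most $K$ times,*
2. *$\rho(m,2K)/4$ for every randomized algorithm that moves each job at most $K$ times in expectation, and*
3. *$\frac12\lfloor\log\min\{m,1/\delta\}\rfloor-1$ for every randomized algorithm with expected reassignment factor $1+\delta$.*

**Proof.** **Ad 1.** Let $f(B,k)=\binom{B+k}{k}$. We prove the following claim for all $B,k\ge0$ by induction on $B+k$.

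*Given $2^{f(B,k)}$ machines in distinct trees of the current forest, the adversary can release jobs between them, keeping a forest, until some machine carries more than $B$ of the new jobs or some new job has been moved at least $k$ times.*

If $B=0$ or $k=0$, a single job suffices. Otherwise $f(B,k)=f(B-1,k)+f(B,k-1)$. Split the machines into $2^{f(B-1,k)}$ groups of size $2^{f(B,k-1)}$, and apply the claim for $(B,k-1)$ to each group in turn. If some machine carries more than $B$ new jobs, we are done. Otherwise every group contains a new job that has been moved at least $k-1$ times. Mark one such job per group, together with the machine that currently carries it.

The marked machines lie in distinct trees, so we can apply the claim for $(B-1,k)$ to them. Either some job is moved $k$ times, or a marked machine carries at least $B$ jobs of this last phase. In the latter case, consider its marked job. If that job is still there, the machine carries more than $B$ new jobs. If not, the job has been moved at least $k$ times. This proves the claim.

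Now take $k=K+1$ and $B=\rho(m,K)-1$. Then $2^{f(B,k)}\le m$, and no job is ever moved $k$ times. So the makespan reaches $\rho(m,K)$.

**Ad 2.** Suppose the randomized algorithm is $\alpha$-competitive. We define a deterministic algorithm from its marginal probabilities, which depend only on the input so far. A new job goes to an endpoint on which it lies with probability at least $1/2$. It switches endpoints whenever the probability of its current endpoint falls below $1/4$. All loads of this algorithm are at most $4\alpha$.

The probability changes by more than $1/4$ before the first switch and by more than $1/2$ between consecutive switches. The expected number of moves during a time interval is at least the change in probability. So $k\ge1$ switches imply $K>1/4+(k-1)/2$, that is, $k\le2K$. Part 1 gives $4\alpha\ge\rho(m,2K)$.

**Ad 3.** Let $z=\lfloor\log\min\{m,1/\delta\}\rfloor$, and run a knockout tournament with a fixed bracket on $2^z$ machines. In each of the $z$ stages, release one job for each pair and let a fair coin decide which machine advances. The first assignment of a job is independent of the coin of its pair and of all later coins. So in expectation $z/2$ jobs are first assigned to the eventual winner. There are fewer than $2^z$ jobs, and hence at most $\delta2^z\le1$ moves in expectation. The expected final load of the winner is at least $z/2-1$. □

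Thus Theorem 1 is optimal among deterministic algorithms, up to a constant factor, for every $K$. For $\delta\ge1/m$, the same holds for Theorem 2 apart from its one additional move.

That move is immaterial when $K\ge\log\log m$. In this range $B=\rho(m,K+1)$ is at most $K+1$. Hence $\binom{B+K+2}{K+1}\ge\binom{B+K+2}{K+2}>\log m$, which shows that $\rho(m,K)\le\rho(m,K+1)+1$.

Moreover, $\binom{B+K+1}{B}\le(K+2)^B$. So a constant ratio requires that some job be moved $(\log m)^{\Omega(1)}$ times, even in expectation. In particular, no cost-oblivious algorithm combines a constant ratio with a constant reassignment factor.

### 2.6. Unrelated machines

Lemma 4 uses that a level divisible by $b^k$ gives a height divisible by $b^k$. This fails on unrelated machines. We instead spread each job over a block of consecutive tickets and round the resulting fractional assignment with our algorithm for restricted assignment.

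**Theorem 4.** *Consider unrelated machines with arbitrary costs, and suppose that an upper bound $N\ge2$ on the number of jobs is known. For every integer $d\ge1$ and every $\delta\in(0,1]$, there is a deterministic polynomial-time online algorithm that is $\mathcal O(d^2+\log(1/\delta))$-competitive for the makespan, has reassignment factor $1+\delta$, and moves each job $\mathcal O(d^2(\log N)^{2/d})$ times.*

**Proof.** Let $P=28N$ and $b=\lceil(\log_4P+2)^{1/d}\rceil$. We construct an algorithm for light inputs with loads $\mathcal O(d^2)$ and at most $d^2b^2$ moves per job. The theorem then follows from Lemma 5 with $K'=H=d^2b^2$, for which $\mu=1$, and from Lemma 1.

*Blocks.* Run the auction with $s_j=\lceil\log_4(1/p_j)\rceil$, and let $x_j=\ell_j-a_j+1$ be the number of tickets of $j$. As in (4), $\sum_j4^{x_j-1}\le P$. Hence $x_j<b^d$ and $\sum_jx_j\le P$.

Let $k=\lfloor\log_bx_j\rfloor\le d-1$. Cut the tickets of $j$, sorted by level, into consecutive blocks of $b^k$ tickets, and call the last complete block *current*. All its tickets are $2b^k$-recent. The current block is determined by the position and value of the leading digit of $x_j$ in base $b$. So job $j$ has had at most $\min\{x_j,d(b-1)\}$ different current blocks.

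*Slots and proxies.* Whenever a round ends with a new current block of $j$, we file the $b^k$ tickets of this block. A ticket of height $h$ on machine $i$ is filed under the *type* $(i,k,\lfloor h/b^k\rfloor,e)$, where $e\ge0$ is the integer with $2^{-e-1}<p_{i,j}\le2^{-e}$. The tickets of each type are packed, in the order of filing, into *slots* of capacity $b^k$. A new slot is opened only when the previous one is full. We then create a *proxy*, which is a job of size 1 whose eligible machines are the slots that received a ticket of this block. Proxies are never deleted.

Giving each filed ticket a share $b^{-k}$ of its proxy shows that the proxies form a light input with restricted assignment on the slots. Their total size is at most $P$. We schedule them by the eager rule, using a separate auction. By Lemma 4, each slot holds at most $64d$ proxies, and each proxy is moved at most $d(b-1)$ times.

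Job $j$ is placed on the machine $i$ named in the type of the slot that holds its latest proxy. So $j$ is moved at most $d(b-1)\big(d(b-1)+1\big)\le d^2b^2$ times.

*Loads.* Fix a machine $i$ at the end of a round. Each job on $i$ has a ticket of its current block in the slot that holds its latest proxy. By Lemma 2, the jobs for which this ticket has height above $r_i$ have total size at most 8. For the others, (2) shows that the height $h$ lies in $[r_i-4b^k,r_i]$. This leaves at most $5d$ possible pairs $(k,\lfloor h/b^k\rfloor)$.

Fix one such pair, and let $n_e$ be the number of tickets filed for machine $i$ under this pair and the value $e$. A ticket is filed at most once for each $k$, and only $b^k$ heights belong to the pair. Lemma 2 therefore gives $\sum_en_e2^{-e}\le2\cdot16b^k$. The slots of this pair contribute a load of at most
$$64d\sum_{e\ge0}\Big\lceil\frac{n_e}{b^k}\Big\rceil2^{-e}\le64d\,(32+2).$$
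Summing over the at most $5d$ pairs gives a load of $\mathcal O(d^2)$. □

The bound $N$ is needed only to limit the moves per job. Without it, we can use the construction of Lemma 5 with $\mu=1$ and no handover, and let the jobs of cost zero follow their hosts in a separate auction with $s_j=0$. Together with Lemma 1, this gives the makespan ratio $\mathcal O(1+\log(1/\delta))$ with reassignment factor $1+\delta$ on unrelated machines.

## 3. Concluding remarks

For restricted assignment, the total cost of the moves and their number per job behave quite differently. At a constant competitive ratio, the former can be any fixed fraction of the assignment cost, while the latter must grow as a power of $\log m$. A single move per job already lowers the best deterministic ratio from $\Theta(\log m)$ to $\Theta(\sqrt{\log m})$.

Our constants are large, and we have not tried to optimize them. In particular, we do not match the ratio $2+\varepsilon$ that [16] achieves with logarithmic amortized recourse. It would be interesting to know how many moves per job a ratio close to 2 requires.

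Three further gaps remain. For small $K$, we do not know whether the additional move in Theorem 2 is necessary. For randomized algorithms, our lower bound loses a factor of 2 in the number of moves. Finally, Theorem 4 does not match Theorem 3, and we leave open whether the ratio $\mathcal O(\rho(m,K))$ can be achieved with $K$ moves per job on unrelated machines.

## References

[1] M. Andrews, M.X. Goemans, L. Zhang, Improved bounds for on-line load balancing, Algorithmica 23 (4) (1999) 278–301.

[2] J. Aspnes, Y. Azar, A. Fiat, S.A. Plotkin, O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, J. ACM 44 (3) (1997) 486–504.

[3] B. Awerbuch, Y. Azar, S.A. Plotkin, O. Waarts, Competitive routing of virtual circuits with unknown duration, J. Comput. Syst. Sci. 62 (3) (2001) 385–397.

[4] Y. Azar, J. Naor, R. Rom, The competitiveness of on-line assignments, in: SODA, 1992, pp. 203–210.

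[5] M.A. Bender, M. Farach-Colton, S.P. Fekete, J.T. Fineman, S. Gilbert, Cost-oblivious storage reallocation, in: PODS, 2014, arXiv:1404.2019.

[6] M.A. Bender, T. Kopelowitz, W. Kuszmaul, E. Porat, C. Stein, Incremental edge orientation in forests, in: ESA, 2021, arXiv:2107.02318.

[7] J.L. Bentley, J.B. Saxe, Decomposable searching problems I: static-to-dynamic transformation, J. Algorithms 1 (4) (1980) 301–358.

[8] S. Berndt, F. Eberle, N. Megow, Online load balancing with general reassignment cost, Oper. Res. Lett. 50 (3) (2022) 322–328.

[9] A. Bernstein, T. Kopelowitz, S. Pettie, E. Porat, C. Stein, Simultaneously load balancing for every p-norm, with reassignments, in: ITCS, 2017, pp. 51:1–51:14.

[10] D.P. Bertsekas, The auction algorithm: a distributed relaxation method for the assignment problem, Ann. Oper. Res. 14 (1988) 105–123.

[11] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak, Chasing positive bodies, in: FOCS, 2023, arXiv:2304.01889.

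[12] B. Bosek, D. Leniowski, P. Sankowski, A. Zych, Online bipartite matching in offline time, in: FOCS, 2014.

[13] A.R. Choudhury, S. Das, N. Garg, A. Kumar, Rejecting jobs to minimize load and maximum flow-time, in: SODA, 2015, arXiv:1410.1839.

[14] K. Fan, Maximum properties and inequalities for the eigenvalues of completely continuous operators, Proc. Natl. Acad. Sci. USA 37 (11) (1951) 760–766.

[15] A. Gupta, A. Kumar, C. Stein, Maintaining assignments online: matching, scheduling, and flows, in: SODA, 2014, pp. 468–479.

[16] R. Krishnaswamy, S. Li, V. Suriyanarayana, Online unrelated-machine load balancing and generalized flow with recourse, in: STOC, 2023, arXiv:2211.16216.

[17] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993) 461–474.

[18] J.R. Westbrook, Load balancing for response time, J. Algorithms 35 (1) (2000) 1–16.
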